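# Recognizing *n*-step MIR facets of finite master cyclic group polyhedra from their parameters is PSPACE-complete for every fixed *n* ≥ 37

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kianfar and Fathi gave sufficient conditions under which an $n$-step mixed integer rounding (MIR) function generates a facet of a finite master cyclic group polyhedron although its breakpoints need not lie in the group. We prove limits on how far such conditions can be extended. For every fixed $n\ge 37$, with the group order $N$ and the rational parameters written in binary, deciding whether the function generates a facet is PSPACE-complete. It is even PSPACE-hard to tell a facet from a face whose dimension is lower by at least $N^{1-5/(n-36)}$. For $n\ge 24$ we show, with no complexity assumption, that no finite criterion built from arithmetic operations, rounding, greatest common divisors and comparisons characterizes the facets. Both results rest on an exact formula for the dimension of the faces generated by a family of $n$-step MIR functions.

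*Keywords:* Integer programming; Mixed integer rounding; Group problem; Facet; Computational complexity

## 1. Introduction

Group relaxations go back to Gomory (1969) and Gomory and Johnson (1972a,b), and their facets are a standard source of cutting planes. Let $C_N=\{0,\frac1N,\dots,\frac{N-1}N\}$ and let $0<r<N$ be an integer. The finite master cyclic group polyhedron

$$P(C_N,\tfrac rN)=\operatorname{conv}\Big\{x\in\mathbb Z_+^{N-1}:\ \sum_{j=1}^{N-1}jx_j\equiv r \pmod N\Big\}$$

has dimension $N-1$. Since $N$ can be very large, its facets are usually presented through a formula with a few parameters and a list of conditions on those parameters.

The $n$-step MIR functions $g^{\alpha,b}$ of Kianfar and Fathi (2009) provide such a formula. They generalize the two-step functions of Dash and Günlük (2006), and each is a facet of the infinite group problem. For $b=r/N$ they give the valid inequality

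$$\sum_{j=1}^{N-1}g^{\alpha,b}(j/N)\,x_j\ge 1. \tag{1}$$

When all breakpoints lie in $C_N$, a theorem of Gomory and Johnson (1972b) shows that (1) defines a facet. Köppe and Zhou (2018) show that, for general extreme functions, the hypothesis on the breakpoints cannot be dropped. Nevertheless, Kianfar and Fathi (2010) proved that (1) defines a facet for many parameters that violate it, as Dash and Günlük (2006) had done for $n=2$.

One would like to enlarge these sufficient conditions until they become necessary. A rank computation decides each instance in time polynomial in $N$, but a condition on the parameters should be checkable in time polynomial in their bit length. We prove two lower bounds.

- For every fixed $n\ge37$, deciding from $(N,r,\alpha)$ in binary whether (1) defines a facet is PSPACE-complete, even with a large gap in the dimension of the face (Theorem 4). Hence, unless NP = PSPACE, every system of sufficient conditions with short, efficiently checkable certificates misses some $n$-step MIR facets.
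- For every $n\ge24$, no closed-form criterion, in the sense of Section 6, characterizes the facets (Theorem 5). The obstruction is a one-parameter family that, for large $t$, gives a facet exactly when $t$ is a power of two.

We know of no earlier lower bound for this question. Classical results on facet recognition, such as the $\mathrm{D}^p$-completeness theorem of Papadimitriou and Wolfe (1988), concern inequalities whose coefficients are all listed.

Our main step expresses the dimension of the face through the connected components of the solution set of a bounded knapsack equation. Connectivity problems for solution sets were shown to be PSPACE-complete for Boolean formulas by Gopalan et al. (2009), for subset sums by Cardinal et al. (2018), and for integer linear systems by Kimura and Suzuki (2019). Those reductions use an unbounded number of variables. We borrow the clock-and-restart device of Gopalan et al., and keep $n$ fixed by storing the memory of a machine in a few integers, as in Minsky (1967).

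Section 2 gives the background and Section 3 the dimension formula. Section 4 uses the formula to represent graphs. Sections 5 and 6 prove the two lower bounds.

## 2. Background

Write $x\bmod y=x-y\lfloor x/y\rfloor$. Given $0<b<1$ and a positive vector $\alpha=(\alpha_1,\dots,\alpha_n)$, put

$$b^{(0)}=b,\qquad b^{(i)}=b^{(i-1)}\bmod\alpha_i,\qquad \tau_i=\lceil b^{(i-1)}/\alpha_i\rceil .$$

The parameters are *admissible* if $1/\alpha_1\in\mathbb N$, all $b^{(i)}$ are positive, and $\tau_i\alpha_i\le\alpha_{i-1}$ for $i=2,\dots,n$.

**Definition 1.** For admissible parameters, define $\varphi_i$ on $[0,\alpha_i)$ as follows. If $u\ge b^{(i)}$, then $\varphi_i(u)=1$. Otherwise,

$$\varphi_n(u)=\frac{u}{b^{(n)}},\qquad \varphi_i(u)=\frac{\lfloor u/\alpha_{i+1}\rfloor+\varphi_{i+1}(u\bmod\alpha_{i+1})}{\tau_{i+1}}\quad(i<n).$$

The *$n$-step MIR function* has period $\alpha_1$ and is given on $[0,\alpha_1)$ by

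$$g^{\alpha,b}(u)=\frac{\alpha_1\varphi_1(u)-u}{\alpha_1-b^{(1)}}.$$

Let $T=\tau_2\cdots\tau_n$. Unwinding the recursion gives the positive $n$-step MIR function of Kianfar and Fathi (2010, Definition 1), whose $\delta^{n,b}$ is $T\varphi_1$. Their negative functions arise from the automorphism $u\mapsto-u$ and need no separate treatment.

**Theorem 1** (Kianfar and Fathi, 2009). *For admissible parameters, $g=g^{\alpha,b}$ is a facet of the infinite group problem with right-hand side $b$. In particular (Gomory and Johnson, 1972a), $g\ge0$, $g(u)+g(v)\ge g(u+v)$ and $g(u)+g(b-u)=1$ for all $u,v$.*

It is convenient to write $\varphi_1$ as a sum of ramps. Let $\rho(x)=\min\{1,\max\{0,x\}\}$ and $\mathcal B=\prod_{i=2}^n\{0,\dots,\tau_i-1\}$.

**Lemma 1.** *For $0\le u<\alpha_1$,*

$$T\varphi_1(u)=\sum_{k\in\mathcal B}\rho\Big(\frac{u-\sum_{i=2}^nk_i\alpha_i}{b^{(n)}}\Big). \tag{2}$$

**Proof.** On $\mathbb R$, define $\psi_n(u)=\rho(u/b^{(n)})$ and $\psi_{i-1}(u)=\tau_i^{-1}\sum_{k=0}^{\tau_i-1}\psi_i(u-k\alpha_i)$. The right-hand side of (2) is $T\psi_1(u)$. Since $b^{(i-1)}=(\tau_i-1)\alpha_i+b^{(i)}$, downward induction shows that $\psi_i=0$ on $(-\infty,0]$ and $\psi_i=1$ on $[b^{(i)},\infty)$.

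Let $0\le u<b^{(i-1)}$. In the sum defining $\psi_{i-1}(u)$, the terms with $k<\lfloor u/\alpha_i\rfloor$ equal 1 and those with $k>\lfloor u/\alpha_i\rfloor$ equal 0. Thus the $\psi_i$ satisfy the recursion of Definition 1. ∎

Now let $b=r/N$ and $\pi(j)=g^{\alpha,b}(j/N)$ for $j\in\mathbb Z$. Let $F$ be the face defined by (1). Its *deficiency* is $N-2-\dim F$, so (1) defines a facet exactly when the deficiency is zero.

Call a pair of integers $(i,j)$ *tight* if $\pi(i)+\pi(j)=\pi(i+j)$. Let $\Theta$ be the space of $N$-periodic functions $\theta:\mathbb Z\to\mathbb R$ such that $\theta(r)=0$ and $\theta(i)+\theta(j)=\theta(i+j)$ for all tight pairs. The pair $(0,0)$ forces $\theta(0)=0$. The next lemma is a standard consequence of the arguments of Gomory (1969).

**Lemma 2.** *The deficiency equals $\dim\Theta$.*

**Proof.** Let $X$ be the set of solutions of the group equation that satisfy (1) with equality. Then $F=\operatorname{conv}X$ and $0\notin\operatorname{aff}X$, so the deficiency is $\dim X^\perp$. Identify $\mathbb R^{N-1}$ with the $N$-periodic functions vanishing at 0. Let $e_j$ be the unit vector of the residue $j$, with $e_0=0$.

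If $(i,j)$ is tight, then $X$ contains $e_r$, $e_{i+j}+e_{r-i-j}$ and $e_i+e_j+e_{r-i-j}$. Hence $X^\perp\subseteq\Theta$. Conversely, let $x=e_{j_1}+\dots+e_{j_m}\in X$. Since $\sum_l\pi(j_l)=1=\pi(r)$, subadditivity makes every pair $(j_1+\dots+j_{l-1},j_l)$ tight. Therefore $\theta\cdot x=\theta(r)=0$ for all $\theta\in\Theta$. ∎

## 3. Computing the dimension of the face for a family of *n*-step MIR functions

The *components* of a finite set of integer vectors are those of the graph that joins two vectors when one is coordinatewise at most the other.

Let $\kappa\in\mathbb Z_+^{n-1}$ and $a\in\mathbb Z^{n-1}$, both indexed by $2,\dots,n$, satisfy $a\cdot\kappa=2$. Define

$$S=\{k\in\mathbb Z^{n-1}:\ 0\le k\le\kappa,\ a\cdot k=1\}.$$

The reflection $k\mapsto\kappa-k$ maps $S$ to itself and permutes its components. Set

$$d_n=3,\qquad d_{i-1}=2(\kappa_i+1)d_i\quad(2\le i\le n),\qquad \varepsilon=\Big(4\sum_{i=2}^n(\kappa_i+1)|a_i|\Big)^{-1}.$$

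Write $d\cdot k=\sum_{i=2}^nd_ik_i$. For any integer $N\ge d_1$, choose

$$r=d\cdot\kappa,\qquad \alpha_1=1,\qquad \alpha_i=\frac{d_i-\varepsilon a_i}{N}\quad(i=2,\dots,n). \tag{3}$$

**Theorem 2.** *The parameters (3) are admissible, and the linear interpolation of the coefficients of (1) has at most three slopes. The deficiency is half the number of components $C$ of $S$ with $\kappa-C\ne C$. In particular, (1) defines a facet if and only if every $k\in S$ lies in the same component as $\kappa-k$.*

**Proof.** *Step 1: admissibility.* We have $\varepsilon\le\frac18$, and downward induction gives

$$\sum_{l\ge i}\kappa_ld_l\le \tfrac12d_{i-1}-3\qquad(i=2,\dots,n). \tag{4}$$

In particular, $0<r\le N/2-3$. Put $\beta_i=2\varepsilon+\sum_{l>i}\kappa_lN\alpha_l$. Then $\beta_1=r$ and $\beta_{i-1}=\kappa_iN\alpha_i+\beta_i$. For $i\ge2$,

$$0<\beta_i\le\tfrac12d_i+\tfrac12<d_i-\tfrac14\le N\alpha_i .$$

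Hence $Nb^{(i)}=\beta_i$ and $\tau_i=\kappa_i+1$. Finally, $\tau_iN\alpha_i\le\frac12d_{i-1}+\frac14\le N\alpha_{i-1}$.

*Step 2: the coefficients.* Define $\Phi(j)=T\varphi_1(j/N)$ for $0\le j<N$, and extend it to $\mathbb Z$ by $\Phi(j+N)=\Phi(j)+T$. Then

$$\pi(j)=\frac{N\Phi(j)-Tj}{T(N-r)}.$$

So $(i,j)$ is tight exactly when $\Phi(i)+\Phi(j)=\Phi(i+j)$. By Theorem 1, $\Phi(j)+\Phi(r-j)=T$ for all $j$.

At $u=j/N$, the term of $k$ in (2) is $\rho\big(\frac{j-d\cdot k}{2\varepsilon}+\frac{a\cdot k}2\big)$. Since $|a\cdot k|\le1/(4\varepsilon)$, this term is 1 if $j>d\cdot k$ and 0 if $j<d\cdot k$.

By (4), the map $h\mapsto d\cdot h$ is strictly increasing for the lexicographic order on integer vectors with $0\le h\le2\kappa$. Put $T_i=\prod_{l>i}\tau_l$ and $L(h)=\sum_ih_iT_i$. Exactly $L(k)$ elements of $\mathcal B$ precede a given $k\in\mathcal B$, so

$$\Phi(d\cdot k)=L(k)+\rho(a\cdot k/2). \tag{5}$$

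At every other $j\in[0,N)$, the value $\Phi(j)$ is the number of $k\in\mathcal B$ with $d\cdot k<j$. In particular,

$$\Phi(-1)=\Phi(0)=0,\qquad \Phi(1)=\Phi(2)=1,\qquad \Phi(r)=\Phi(N)=T.$$

Call $j$ a *half point* if $j\equiv d\cdot k\pmod N$ for some $k\in S$, and a *whole point* otherwise. Then $\Phi(j)$ lies in $\frac12+\mathbb Z$ at half points and in $\mathbb Z$ at whole points. The numbers $d\cdot k$ are at least 3 apart modulo $N$. Hence consecutive values of $\Phi$ differ by $0$, $\frac12$ or $1$, which proves the claim about slopes.

*Step 3: every $\theta\in\Theta$ vanishes at whole points.* This step adapts the two-slope argument of Gomory and Johnson. Choose $\mu,\nu$ so that $\lambda(j)=\theta(j)-\mu j-\nu\Phi(j)$ vanishes at $j=\pm1$. The function $\lambda$ is additive on tight pairs, and $\lambda(0)=0$. Since $(2,-1)$ is tight, $\lambda(2)=0$.

Let $j<j'$ be consecutive whole points. By Step 2, one of two cases holds.

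- $\Phi(j')=\Phi(j)+1$ and $j'-j\in\{1,2\}$. Then $(j,j'-j)$ is tight.
- $\Phi(j')=\Phi(j)$ and $j'=j+1$. Then $(j',-1)$ is tight.

In both cases $\lambda(j')=\lambda(j)$, so $\lambda$ vanishes at all whole points. At $r$ and $N$ this gives $\mu r+\nu T=0=\mu N+\nu T$. Thus $\mu=\nu=0$ and $\theta=\lambda$.

*Step 4: the equations at half points.* Let $\theta$ be $N$-periodic and zero at whole points. Because $\Phi(l)+\Phi(r-l)=T$, we have $\theta\in\Theta$ if and only if

$$\theta(i)+\theta(j)+\theta(l)=0\quad\text{whenever } i+j+l=r\text{ and }\Phi(i)+\Phi(j)+\Phi(l)=T.$$

Such a triple contains zero or two half points, since $T$ is an integer. The conditions therefore reduce to $\theta(i)+\theta(j)=0$ for tight pairs of half points.

Take $k,k'\in S$ and put $h=k+k'$. Then $a\cdot h=2$, $d\cdot h<N$, and $\Phi(d\cdot k)+\Phi(d\cdot k')=L(h)+1$. If $h\le\kappa$, the pair $(d\cdot k,d\cdot k')$ is tight by (5). Otherwise, let $i$ be the first index with $h_i>\kappa_i$. Counting the elements of $\mathcal B$ that precede $h$ gives

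$$\Phi(d\cdot h)=\sum_{l<i}h_lT_l+\tau_iT_i\le L(h),$$

so the pair is not tight.

Thus $\Theta$ is isomorphic to the space of functions $\eta:S\to\mathbb R$ with $\eta(k)+\eta(k')=0$ whenever $k\le\kappa-k'$. Taking $k'=\kappa-k$ gives $\eta(\kappa-k)=-\eta(k)$. Given this, the remaining equations say that $\eta$ is constant on components. A component fixed by the reflection must have value zero, and each exchanged pair of components contributes one dimension. Lemma 2 completes the proof. ∎

**Example 1.** Let $\kappa=(1,1,1,1)$, $N=768$ and $r=255$. For $a=(1,1,1,-1)$,

$$768\,\alpha=\big(768,\ 192-\tfrac1{32},\ 48-\tfrac1{32},\ 12-\tfrac1{32},\ 3+\tfrac1{32}\big).$$

The set $S$ forms the cycle $1000,\,1101,\,0100,\,0111,\,0010,\,1011$, so this 5-step function generates a facet. For $a=(1,1,0,0)$, the components of $S$ are $10{*}{*}$ and $01{*}{*}$. The reflection exchanges them, so the deficiency is 1.

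## 4. Using *n*-step MIR functions to represent graphs

We use the classical aggregation of equations (see Bradley, 1971): if integers $f_0,\dots,f_p$ satisfy $|f_i|<D$, then $\sum_iD^if_i=0$ only if all $f_i=0$. This follows by repeated reduction modulo $D$. When the $f_i$ are affine functions of bounded nonnegative variables, we take $D$ to be 2 plus the sum of the absolute values of all their terms at the upper bounds.

A *packing–covering set* is a set

$$Y\subseteq\{y\in\mathbb Z^m:0\le y\le U\}$$

cut out by constraints of the forms $w\cdot y\le c$ and $w\cdot y\ge c$, with all data nonnegative integers. It comes with a set $J$ of coordinates such that no $y\in Y$ has $y_J=U_J$. A component of $Y$ is *free* if it contains no point with $y_J=0$.

**Lemma 3.** *Given a packing–covering set with $m$ variables and $p$ constraints, one can compute in polynomial time parameters of the form (3), with $n=m+p+5$ and $N=3r$, whose deficiency is the number of free components.*

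**Proof.** We first make the set symmetric. Add variables $z_1,z_2\in\{0,1,2\}$, and write $\hat y=(y,z_1,z_2)$ and $\hat U=(U,2,2)$. Replace each packing or covering constraint, respectively, by

$$w\cdot y+Mz_1\le c+2M\qquad\text{or}\qquad w\cdot y+Mz_2\ge c,$$

where $M=w\cdot U+c$ is chosen separately for each constraint. A packing constraint now applies only when $z_1=2$, and a covering constraint only when $z_2=0$. With $M_0=1+\sum_{j\in J}U_j$, add

$$\sum_{j\in J}y_j+M_0(z_1+z_2)\le3M_0 .$$

This is vacuous if $z_1+z_2\le2$, forces $y_J=0$ if $z_1+z_2=3$, and excludes $z_1+z_2=4$.

Let $\hat Y$ consist of the integer points $0\le\hat y\le\hat U$ such that both $\hat y$ and $\hat U-\hat y$ satisfy these $p+1$ inequalities. Divide it into layers according to $(z_1,z_2)$.

- Layers $(0,0)$ and $(2,2)$ are empty.
- Layer $(2,0)$ is $Y$, and layer $(0,2)$ is $U-Y$.
- Layer $(1,1)$ is the whole box, which is connected. Every point of the four remaining layers is comparable with its copy in layer $(1,1)$. These five layers thus form a connected, reflection-invariant *central part*.

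Outside its own layer, a point $(y,2,0)$ can be comparable only with points in layers $(1,0)$ and $(2,1)$. The first case would give $y_J=U_J$, which is excluded. The second gives $y_J=0$. Conversely, if $y\in Y$ and $y_J=0$, then $(y,2,1)\in\hat Y$. So the components of $\hat Y$ are one invariant component containing the central part, the free components of $Y$, and their reflections.

Next we express $\hat Y$ by one equation. Its constraints have the form $\ell_i\le Z_i\hat y\le h_i$ for $i=1,\dots,p+1$, where $Z_i\ge0$ and $\ell_i+h_i=Z_i\hat U$. Since $\hat Y\ne\emptyset$, we have $\ell\le h$. Introduce a variable $k_0$ and slack variables $\sigma_i$, and put

$$k=(k_0,\hat y,\sigma),\qquad \kappa=(2,\hat U,h-\ell),\qquad a\cdot k=k_0+\sum_{i=1}^{p+1}D^i\,(Z_i\hat y-\sigma_i-\ell_ik_0).$$

Every parenthesis vanishes at $k=\kappa$, so $a\cdot\kappa=2$. By aggregation with $f_0=k_0-1$, the equation $a\cdot k=1$ holds exactly when $k_0=1$ and $\sigma=Z\hat y-\ell$.

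Hence $\hat y\mapsto(1,\hat y,Z\hat y-\ell)$ is a bijection from $\hat Y$ to $S$. It commutes with the reflections, and it is an order isomorphism because $Z\ge0$. The vector $\kappa$ has $m+p+4$ entries. Its first entry is 2, so $3r\ge6d_2=d_1$ and $N=3r$ is allowed. Now apply Theorem 2. ∎

**Definition 2.** Consider a system of linear equations with integer coefficients in integer variables $0\le u,u'\le K$ and $0\le w_j\le W_j$ for $j=1,\dots,s$, where $K\ge1$. Let $E$ be the set of pairs $(u,u')$ that extend to a solution, and suppose that $E$ contains every pair $(u,u)$. The system is a *presentation with $s$ auxiliary variables* of the undirected graph on $\{0,\dots,K\}$ with edge set $E$.

An inequality can be included in a presentation at the cost of one auxiliary slack variable.

**Lemma 4.** *Given a presentation of a graph $\Gamma$ with $s$ auxiliary variables, one can compute in polynomial time a packing–covering set with $s+6$ variables and 7 constraints whose number of free components is one less than the number of components of $\Gamma$.*

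**Proof.** Aggregate the system into one equation. Remove negative coefficients by complementing the relevant $w_j$ and by using $K-u$ or $K-u'$ where needed. This gives a linear form $\Lambda(u,v,u',v',w)$ with nonnegative integer coefficients and an integer $c\ge0$ such that

$$(u,u')\in E\iff\Lambda(u,K-u,u',K-u',w)=c\ \text{ for some integer }0\le w\le W.$$

Let $Y$ have variables $0\le u,v,u',v'\le K$, $f,f'\in\{0,1\}$ and $0\le w\le W$, with constraints

$$u+v\le K,\qquad u'+v'\le K,\qquad f+f'\le1,\qquad \Lambda\le c,$$

$$u+v+Kf\ge K,\qquad u'+v'+Kf'\ge K,\qquad \Lambda+c(f+f')\ge c.$$

Label a point by the component of $\Gamma$ containing $u$ if $f=0$, and by the one containing $u'$ if $f'=0$. If $f=f'=0$, the constraints give $(u,u')\in E$, so the two labels agree.

Two comparable points both have $f=0$ or both have $f'=0$. In the first case both satisfy $u+v=K$, so they have the same $u$. The second case is symmetric. Thus labels are constant on components of $Y$.

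Conversely, let $A_x$ be the set of points with $(f,f',u)=(0,1,x)$, and $A'_x$ the set with $(f,f',u')=(1,0,x)$. The point with

$$(u,v,u',v',f,f',w)=(x,K-x,0,0,0,1,0)$$

is feasible, because $(x,x)\in E$ and $\Lambda$ is monotone. It is the least element of $A_x$, so $A_x$ is nonempty and connected. The same holds for $A'_x$.

Every remaining point has $f=f'=0$. Raising either bit joins it to $A_u$ or to $A'_{u'}$, and such a point exists for every $(u,u')\in E$. Since $E$ contains the diagonal, all points with the same label are connected.

Finally, let $J$ consist of the coordinates $u,f,u',v'$. No point has $y_J=U_J$, since $u'+v'\le K$. The points with $y_J=0$ lie in $A_0$ and include its least element. So exactly one component is not free. ∎

A binary variable that occurs in no constraint does not change the number of free components. Lemmas 3 and 4 therefore give the following.

**Theorem 3.** *Given a presentation of a graph $\Gamma$ with $s$ auxiliary variables and any $n\ge s+18$, one can compute, in time polynomial in $n$ and the size of the presentation, $n$-step parameters of the form (3) with $r/N=\frac13$ whose deficiency is one less than the number of components of $\Gamma$. In particular, (1) defines a facet if and only if $\Gamma$ is connected.*

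## 5. Recognizing the facets for a fixed number of steps

The graph of a map $G$ on a finite set joins each $x$ to $G(x)$. It has one component for each cycle of $G$, counting fixed points as cycles.

**Lemma 5.** *Let $\mathcal L$ be a language in PSPACE. From an input word one can compute in polynomial time a presentation with 19 auxiliary variables of a graph that has one component if the word is in $\mathcal L$, and two otherwise.*

**Proof.** *Step 1: a circuit.* Take a deterministic polynomial-space machine deciding $\mathcal L$, with a unique accepting configuration $\omega^*$. Encode its configurations by $q$ bits, with $q$ polynomial in the input length, and let $\omega^0$ be the initial one. Extend the step function so that it fixes halting configurations and invalid strings. For $\omega\in\{0,1\}^q$ and $0\le t<2^q$, define

$$G_0(\omega,t)=\begin{cases}(\omega^*,0)&\text{if }\omega=\omega^*,\\(\omega^0,0)&\text{if }\omega\ne\omega^*\text{ and }t=2^q-1,\\(\operatorname{step}(\omega),t+1)&\text{otherwise.}\end{cases}$$

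Every cycle contains $(\omega^0,0)$ or the fixed point $(\omega^*,0)$. An accepting computation takes at most $2^q-1$ steps. So $G_0$ has one cycle if the word is accepted, and two otherwise. In polynomial time, construct a circuit of NOR gates whose output gates compute the negations of the $2q$ bits of $G_0$.

*Step 2: a program.* Consider a queue of bits $x_0,\dots,x_{m-1}$ and an accumulator bit $\xi$. An instruction $o\in\{1,2,3\}$ removes the first bit $x$, appends a bit $x^*$, and changes the accumulator to $\xi^*$:

| $o$ | name | $x^*$ | $\xi^*$ |
|---|---|---|---|
| 1 | skip | $x$ | $\xi$ |
| 2 | read | $x$ | $\xi(1-x)$ |
| 3 | write | $\xi$ | $1$ |

A *round* of $m$ instructions visits each cell once and restores the order of the cells. Suppose $\xi=1$. A round that reads cells $i$ and $j$, followed by a round that writes cell $l$, sets $x_l=\operatorname{NOR}(x_i,x_j)$ and leaves $\xi=1$. All other cells are skipped in these rounds.

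Use $2q$ data cells and one cell per gate. The program first writes to a gate cell, which sets $\xi=1$. It then evaluates the gates in order. Finally it stores the negations of the output gates in the data cells, using $\operatorname{NOR}(x,x)=1-x$.

Let $G_1$ be the map that this program induces on states $(\xi,x_0,\dots,x_{m-1})$, and let $\delta$ extract the data cells. The final state depends only on the initial data, so $G_1=\gamma\circ\delta$ for some map $\gamma$, and $\delta\circ\gamma=G_0$. The maps $\gamma\circ\delta$ and $\delta\circ\gamma$ have equally many cycles, since $\delta$ restricts to a conjugacy between their sets of periodic points.

*Step 3: a map on integers.* Encode a state by $X=\xi+2\sum_i2^ix_i$, so that $0\le X<Q=2^{m+1}$. Writing $X=4H+2x+\xi$, instruction $o$ maps $X$ to

$$f_o(X)=2H+2^mx^*+\xi^*.$$

Encode the program $o_1,o_2,\dots$ by $\Pi=\sum_io_i3^{i-1}$, which has polynomial bit length. For $0\le X<Q$ and $0\le P\le3\Pi+3$, define $G_2(X,P)$ by

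$$G_2(X,0)=(X,\Pi),\qquad G_2(X,3R+o)=(f_o(X),R)\quad(0\le R\le\Pi,\ o\in\{1,2,3\}).$$

Every orbit reaches $P=0$, and the first-return map to $P=0$ is $G_1$. So $G_2$ has as many cycles as $G_0$.

*Step 4: the presentation.* Identify $(X,P)$ with $X+QP\in\{0,\dots,K\}$, where $K=Q(3\Pi+4)-1$. Use twelve binary variables $e_{ox\xi}$, two binary variables $z_1,z_2$, and integers $0\le H<2^{m-1}$, $0\le R\le\Pi$ and $0\le v\le K$. With all sums taken over the twelve triples $(o,x,\xi)$, impose

$$\begin{aligned}
&z_1+z_2+\textstyle\sum e_{ox\xi}=1,\\
&u=v+4H+3QR+\textstyle\sum e_{ox\xi}(2x+\xi+Qo),\\
&u'=v+Q\Pi z_1+2H+QR+\textstyle\sum e_{ox\xi}(2^mx^*+\xi^*),\\
&H+R\le K\textstyle\sum e_{ox\xi},\qquad v\le(Q-1)z_1+Kz_2 .
\end{aligned}$$

The choice $z_2=1$ gives the diagonal. The choice $z_1=1$ gives the pairs $(u,G_2(u))$ with $P=0$. The twelve other choices give those with $P>0$. Including two slacks, there are $12+2+3+2=19$ auxiliary variables. ∎

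**Theorem 4.** *Fix $n\ge37$. Given $N$, $r$ and an admissible $\alpha\in\mathbb Q^n$ in binary, deciding whether (1) defines a facet of $P(C_N,\frac rN)$ is PSPACE-complete. It remains PSPACE-hard when $\alpha_1=1$, $r/N=\frac13$, the interpolated coefficients have at most three slopes, and the deficiency is promised to be either zero or at least $N^{1-5/(n-36)}$.*

**Proof.** By Lemma 2, the problem asks whether an integer matrix with $N^2+1$ rows and $N$ columns has rank $N$. Its entries have absolute value at most 2, and each is computable in polynomial time. The rank of an integer matrix can be computed in logspace-uniform $\mathrm{NC}^2$, and hence in space polylogarithmic in the size of the matrix (Mulmuley, 1987; Allender et al., 1999). Recomputing entries when they are needed gives a polynomial-space algorithm.

Hardness follows from Lemma 5 and Theorem 3, since $19+18=37$. For $n\le41$ the promise is vacuous.

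For $n\ge42$, put $\nu=n-39$. Let $Y$ be the set obtained from Lemmas 5 and 4. It has 25 variables, 7 constraints, and zero or one free component. Keeping $J$ unchanged, replace it by $Y\times\Delta$, where

$$\Delta=\{x\in\{0,\dots,B\}^\nu:\ x_1+\dots+x_\nu=B\}.$$

This adds $\nu$ variables, one packing constraint and one covering constraint, so Lemma 3 produces $39+\nu=n$ steps. Distinct points of $\Delta$ are incomparable. The deficiency is therefore zero if the word is accepted, and otherwise it is $|\Delta|\ge B^{\nu-1}/(\nu-1)!$.

In Lemma 3, only $\nu+2$ entries of $\kappa$ depend on $B$. The new variables contribute $\nu$ entries equal to $B$, and the new constraints contribute $(\nu+4)B$ and $3\nu B$. Since $N=3r\le2d_1$ and $d_1=3\prod_i2(\kappa_i+1)$, we get $N\le CB^{\nu+2}$, where $C$ is the value of $2d_1$ at $B=1$.

Take $B=\max\{C,(\nu-1)!\}$, which has polynomial bit length. Then $N\le B^{\nu+3}$ and

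$$|\Delta|\ge B^{\nu-2}\ge N^{(\nu-2)/(\nu+3)}=N^{1-5/(n-36)}.\qquad∎$$

## 6. Ruling out closed-form criteria

A *term* is an expression built from $N,r,\alpha_1,\dots,\alpha_n$ and rational constants using $+$, $-$, $\times$, $/$, $\lfloor\cdot\rfloor$ and $\gcd$. The gcd of two rationals is the nonnegative generator of the group they generate, and we set $x/0=0$.

A *closed-form criterion* is a finite Boolean combination of inequalities between terms. Such criteria can express ceilings, remainders, divisibility and denominators. For each fixed $n$, the admissibility conditions and the hypotheses of Lemma 1 of Kianfar and Fathi (2010) are examples.

**Example 2.** For an integer $t\ge2$, let $K=t-1$. With $0\le v_1,v_2\le K$ and $z,e\in\{0,1\}$, consider

$$u=v_1+v_2,\qquad u'=v_1+2v_2-te,\qquad v_1\le K(1-z),\qquad v_2\le Kz .$$

The choice $z=0$ gives $u'=u$, and $z=1$ gives $u'=2u\bmod t$. This is a presentation, with six auxiliary variables, of the graph of doubling modulo $t$. The graph is connected exactly when every orbit reaches the fixed point 0, that is, when $t$ is a power of two.

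For each fixed $n\ge24$, Theorem 3 thus gives parameters $N(t),r(t),\alpha(t)$ that generate a facet exactly when $t$ is a power of two. The construction uses a fixed number of arithmetic operations and sign tests, and the outcomes of the tests are constant for large $t$. So for large $t$ the parameters are rational functions of $t$.

**Theorem 5.** *For no $n\ge24$ is there a closed-form criterion that holds, among admissible rational parameters, exactly when (1) defines a facet.*

**Proof.** Call a function of the integer $t$ *tame* if, for some modulus, it agrees for large $t$ with a rational function over $\mathbb Q$ on each residue class. We check that terms preserve tameness; closure properties of this kind appear in Chen et al. (2012). The arithmetic operations clearly do.

A rational function is a polynomial over $\mathbb Q$ plus a remainder that tends to zero with eventually constant sign. The fractional part of the polynomial is periodic in $t$. Hence the floor of a tame function is tame.

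For the gcd, write two nonzero rational functions as $hf_1$ and $hf_2$, where $h\in\mathbb Q(t)$ and $f_1,f_2\in\mathbb Z[t]$ are coprime over $\mathbb Q$. Some $\mathbb Z[t]$-combination of $f_1$ and $f_2$ is a positive integer $R$. So $\gcd(f_1(t),f_2(t))=\gcd(f_1(t),f_2(t),R)$ is periodic, and its product with $|h(t)|$ is tame. If one function is zero, the gcd is the absolute value of the other.

Thus every term is tame along the family of Example 2. The sign of a tame function is eventually periodic, so the set of $t$ accepted by a closed-form criterion is eventually periodic. The set of powers of two is not. ∎

**Example 3.** For odd $t\ge3$, take $K=t-2$ and change the second equation of Example 2 to $u'=v_1+2v_2+z-te$. This presents doubling on the nonzero residues $u+1$ modulo $t$. The resulting 24-step MIR function generates a facet exactly when $t$ is a prime with primitive root 2.

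## 7. Concluding remarks

Every function constructed here is a facet of the infinite group problem. It also generates a facet for every finite cyclic group that contains its breakpoints. The hardness therefore arises entirely from sampling on a group that misses breakpoints, the situation studied by Kianfar and Fathi (2010). We have not optimized the constants 37 and 24, and we do not determine the least number of steps at which either lower bound holds.
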